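# Clipping at the tail dependence coefficient: the price of unknown bias in Hüsler–Reiss variogram estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping the non-extreme components of threshold exceedances can reduce the bias of estimators of a Hüsler–Reiss variogram, but the choice of the clipping level has been left open. We determine how well this choice can be made when the error of the tail approximation obeys an unknown bound that is symmetric and monotone, and whose relative size does not grow towards the extremes. For a pair with variogram entry $\gamma\ge1$, tail copula $R$ and tail dependence coefficient $\chi$, we clip at an estimate of $\chi$ times the threshold and select the threshold from the data. The error of the resulting rank-based estimator exceeds the best bias–variance bound over all thresholds and clipping levels by a factor of order at most $\Pi+(\Pi\log\log n)^{1/2}$, where
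$$\Pi=\chi/R(1,\chi)\asymp\gamma^{1/32}\chi^{-9/16}.$$
For bivariate samples with $\gamma\ge2$ and $n\ge\Pi^3e^{\gamma/2}$, we prove that no estimator has a worst-case factor of smaller order than $\Pi$. The price of not knowing the bias is thus exponential in $\gamma$, with exact exponent $9/128$. If the approximation error is known to be nonnegative, as it is for max-stable data, the factor drops to at most $(\gamma\log\log n)^{1/2}$ in order.

## 1 Introduction

The risk of simultaneous floods, losses or delays is usually assessed by fitting a limit model to observations that exceed a high threshold. A common choice is the model of Hüsler and Reiss (1989), whose parameter is a variogram matrix $\boldsymbol\Gamma=(\gamma_{ij})$. A large entry $\gamma_{ij}$ means that the tail dependence coefficient $\chi_{ij}$ is small. The standard estimator is the empirical variogram of Engelke and Volgushev (2022), for which Engelke et al. (2021) obtained concentration bounds.

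Under weak dependence, an observation that is extreme in one component tends to be moderate in another, and the limit model may describe it poorly. Censored likelihoods address this problem (Huser et al., 2016), as do the half-spaces of Hentschel et al. (2026). In both papers the resulting trade-off between bias and variance is studied numerically. Hu and Segers (2026) clip each component at a fraction $a$ of the threshold on the Pareto scale, and prove that the associated moment estimators are asymptotically normal. They point out that the variance alone cannot guide the choice of $a$, take $a=0.25$ on the basis of simulations, and leave open a principled, data-driven choice of the clipping level and of the moment order.

The choice of the threshold is much better understood. Drees and Huang (1998) found the optimal rate for estimating the stable tail dependence function under a given second-order condition. For the univariate tail index, the threshold can be selected from the data at the cost of a power of $\log\log n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015; Lederer et al., 2025). One might expect the clipping level to be equally cheap to select.

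We show that it is not, and we identify a level that makes the loss as small as possible. Our benchmark is an oracle that knows a symmetric, monotone bound on the bias (an envelope, Definition 2.2) and uses it to tune both the threshold and the clipping level. The rule is to **clip at $a=\chi$**. We implement it through a single estimating equation for the clipped moment of order zero. For $\gamma\ge1$, the estimator loses a factor $\Pi\asymp\gamma^{1/32}\chi^{-9/16}$ against the oracle, apart from an iterated logarithm due to the threshold. Our main result, Theorem 4.3, shows that for bivariate samples with $\gamma\ge2$ and $n\ge\Pi^3e^{\gamma/2}$ every estimator loses this factor in the worst case. This includes all data-driven choices of moment order, clipping level, censoring scheme or half-space. An exponential loss already arises when one only has to decide between the two second-order conditions in common use (Theorem 4.4). It disappears when the bias is known to be nonnegative (Proposition 4.5).

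Cai and Low (2005) showed, in the white noise model, that adaptation between non-nested classes can be expensive, and our lower bound uses their idea of comparing one hypothesis from each class. Our threshold selector is the method of Lepski (1990) in the interval form of Goldenshluger and Nemirovski (1997). To our knowledge, the rule $a=\chi$ and the value of the price are new.

Section 2 gives the background, and Section 3 derives the clipping level and defines the estimators. The theorems are stated in Section 4 and discussed in Section 5. The proofs are in Appendix A.

**Notation.** We write $x\lesssim y$ if $x\le Ay$ for an absolute constant $A$, and $x\asymp y$ if also $y\lesssim x$. Such constants never depend on $n$, $\gamma$, the dimension or the bias bound. Maximum and minimum are denoted by $\vee$ and $\wedge$, and $x_+=x\vee0$. The standard normal density and survival function are $\phi$ and $\bar\Phi$.

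## 2 Background

### 2.1 The Hüsler–Reiss tail copula

For $\gamma,u,v>0$, let
$$R_\gamma(u,v)=u\bar\Phi(z_+)+v\bar\Phi(z_-),\qquad z_\pm=\frac{\sqrt\gamma}{2}\pm\frac{\log(u/v)}{\sqrt\gamma}.\tag{2.1}$$
Equivalently, $R_\gamma(u,v)=\mathbb E(u\wedge vW)$ with $\log W\sim N(-\gamma/2,\gamma)$. This function is symmetric, increasing in $u$ and $v$, homogeneous of order one, and at most $u\wedge v$. The tail dependence coefficient is $\chi(\gamma)=R_\gamma(1,1)=2\bar\Phi(\sqrt\gamma/2)$. For $\gamma\ge1$ we have $\chi(\gamma)\asymp\gamma^{-1/2}e^{-\gamma/8}$.

**Assumption 2.1.** The observations $\boldsymbol X_1,\dots,\boldsymbol X_n$ are independent copies of a $d$-variate vector with continuous margins $F_i$. For $i\ne j$, the distribution function $C_{ij}$ of $(U_i,U_j)$, where $U_i=1-F_i(X_i)$, satisfies $q^{-1}C_{ij}(qu,qv)\to R_{\gamma_{ij}}(u,v)$ as $q\downarrow0$.

This assumption holds in the domain of attraction of a Hüsler–Reiss multivariate generalized Pareto distribution, and it is in force throughout. When discussing one pair, we drop the indices $i,j$.

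### 2.2 Clipped moments

Let $Q_{ti}$ be the rank of $X_{ti}$ among $X_{1i},\dots,X_{ni}$, counted from the largest. For $k\ge1$ and $c=-\log a$, the empirical clipped moments are
$$\hat e^{(\ell)}_{ij}(k,c)=\frac1k\sum_{t=1}^n\{\log(k/Q_{ti})+c\}_+^\ell\,\mathbb 1\{Q_{tj}\le k\}.$$
Up to a factor $(n+1)/n$ in the scaling of the ranks, the orders $\ell=1,2$ are those of Hu and Segers (2026). We also allow $\ell=0$, with $x_+^0=\mathbb 1\{x\ge0\}$. The moment of order zero is the fraction of exceedances that escape clipping, that is, the empirical tail copula at $(1/a,1)$. The higher orders are its integrals:
$$\hat e^{(\ell)}_{ij}(k,c)=\int_0^\infty\ell x^{\ell-1}\,\hat e_{ij}^{(0)}(k,c-x)\,\mathrm dx.$$
With known margins and $q=k/n\le a$, the bias of the moment of order zero is $q^{-1}(C-R_\gamma)(q/a,q)$. We therefore call $C-R_\gamma$ the bias.

### 2.3 Second-order conditions

**Definition 2.2.** An *envelope* is a symmetric function $B:[0,1]^2\to[0,\infty)$ that is nondecreasing in each argument and satisfies $B(qu,qv)\le qB(u,v)$ for $q\in[0,1]$. A pair with parameter $\gamma$ *obeys* $B$ if $|C-R_\gamma|\le B$ on $[0,1]^2$.

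The inequality in the definition says that the bound on the relative error does not deteriorate as the threshold is raised. Every pair obeys $u\wedge v$, and an infimum of envelopes is an envelope. Every pair therefore has a smallest envelope.

The classical second-order condition, used by Engelke and Volgushev (2022) and Hu and Segers (2026), corresponds to a multiple of $(u\vee v)^{1+\xi}$. The bivariate form of the extended condition of Engelke et al. (2021, Assumption 1) corresponds to a multiple of $(u\wedge v)^{1+\xi}$.

Because the margins of $C$ are uniform, the bias at $(u,1)$ always equals
$$m_\gamma(u)=u-R_\gamma(u,1)=\mathbb E(uW-1)_+.$$
Very small envelopes are thus obeyed by no distribution. In the lower bounds we require $B\ge B^0_\gamma$, where
$$B_\gamma^0(u,v)=3m_\gamma(u)m_\gamma(v)\le 3uv\ \wedge\ 3e^{\gamma\xi(1+\xi)/2}(u\wedge v)^{1+\xi},\qquad\xi\ge0.\tag{2.2}$$
The inequality follows from $(x-1)_+\le x^{1+\xi}$. The function $B^0_\gamma$ is an envelope, since $m_\gamma$ is increasing and convex with $m_\gamma(0)=0$.

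## 3 Self-clipped variogram estimators

### 3.1 The oracle and the clipping level

The probability $R_\gamma(u,v)$ can be estimated with relative bias at most $B/R_\gamma$ and relative noise of order $(nR_\gamma)^{-1/2}$. For real $n>0$, we define the *oracle error*
$$\rho_n(B,\gamma)=\inf_{0<v\le u\le1}\ \max\left\{\frac{B(u,v)}{R_\gamma(u,v)},\ \frac1{\sqrt{nR_\gamma(u,v)}}\right\}.\tag{3.1}$$
Choosing $(u,v)$ amounts to choosing $k=nv$ and $a=v/u$. Let $\rho^a_n(B,\gamma)$ be the same infimum restricted to $v=au$, so that only the threshold is tuned.

**Lemma 3.1 (the clipping level with the least regret).** *Let $\gamma>0$ and $\chi=\chi(\gamma)$.*

*(i) For $a\in(0,1]$, with the supremum taken over all envelopes and all $n$,*
$$\sup_{B,n}\frac{\rho^a_n(B,\gamma)}{\rho_n(B,\gamma)}=\frac{a\vee\chi}{R_\gamma(1,a)}.$$
*The right-hand side has its unique minimum at $a=\chi$, where it equals*
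$$\Pi(\gamma)=1/p(\gamma),\qquad p(\gamma)=R_\gamma(1/\chi(\gamma),1).$$

*(ii) The function $p$ decreases continuously from $p(0+)=1$ to $0$, and $-(\log p)'\gtrsim1$ on $[1/2,\infty)$. For $\gamma\ge1$,*
$$\Pi(\gamma)\asymp\gamma^{5/16}e^{9\gamma/128}\asymp\gamma^{1/32}\chi^{-9/16}.$$

Using joint exceedances only ($a=1$) thus costs $1/\chi$, and the cost of removing the clipping ($a\to0$) is unbounded. The lemma compares bias–variance bounds. The theorems of Section 4 concern the errors of estimators.

### 3.2 Construction of the estimators

For real $l\ge k>0$, put
$$N(l,k)=\frac12\sum_{t=1}^n\big(\mathbb 1\{Q_{ti}\le l,\,Q_{tj}\le k\}+\mathbb 1\{Q_{tj}\le l,\,Q_{ti}\le k\}\big).$$
Then $N(k/a,k)/k$ is the symmetrized clipped moment of order zero. The level $\chi$ is unknown, so we test each candidate value $g>0$ at its own level $\chi(g)$:
$$D_k(g)=\sqrt{N(k/\chi(g),k)/k}-\sqrt{p(g)}.$$
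The first term is nondecreasing in $g$ and $p$ is decreasing. Hence $D_k$ is increasing, and
$$\big|\sqrt{p(g)}-\sqrt{p(g')}\big|\le|D_k(g)-D_k(g')|.\tag{3.2}$$
For a given $k\ge1$, the *self-clipped estimator* is
$$\hat\gamma(k)=\inf\{g>0:D_k(g)\ge0\}.\tag{3.3}$$
As in Einmahl et al. (2018), we match values of an empirical tail function to the model. Here the point of evaluation moves with the parameter.

To select $k$, let $\mathcal G=\{1,2,4,\dots\}\cap[1,n]$, fix $\alpha\in(0,1)$, and set
$$L=\log\{6d^2\log_2(2n)/\alpha\},\qquad I_k=\big\{g>0:|D_k(g)|\le6\sqrt{L/k}\big\}.\tag{3.4}$$
Each $I_k$ is an interval, and $I_1=(0,\infty)$. Let $\hat k$ be the largest $k\in\mathcal G$ for which the intervals $I_{k'}$ with $k'\in\mathcal G$, $k'\le k$, have a common point. The *adaptive self-clipped estimator* is
$$\hat\gamma=\inf\bigcap_{k\in\mathcal G,\ k\le\hat k}I_k.\tag{3.5}$$

## 4 Oracle inequality and the price of unknown bias

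We begin with a finite-sample bound. It needs no second-order condition, since $B_{ij}$ may be taken to be the smallest envelope of the pair.

**Theorem 4.1.** *Let each pair $(i,j)$ obey an envelope $B_{ij}$, and write $\Pi_{ij}=\Pi(\gamma_{ij})$. With probability at least $1-\alpha$, the estimators (3.5) satisfy, for all pairs with $\gamma_{ij}\ge1$,*
$$|\hat\gamma_{ij}-\gamma_{ij}|\wedge1\ \lesssim\ \rho^{\chi_{ij}}_{n/L}(B_{ij},\gamma_{ij})\ \le\ \Big(\Pi_{ij}\vee\sqrt{\Pi_{ij}L}\Big)\,\rho_n(B_{ij},\gamma_{ij}).$$

For the rest of this section, $d=2$. For $\gamma\ge2$, let $\mathcal P(B,\gamma)$ be the set of laws $P$ that satisfy Assumption 2.1 with a parameter $\gamma(P)\in[\gamma-1,\gamma]$ and obey $B$. We measure the error of an estimator $T$ by an upper quartile, and define the minimax error accordingly:
$$\operatorname{err}(T,P)=\inf\big\{\delta\ge0:P^n(|T-\gamma(P)|\wedge1>\delta)\le\tfrac14\big\},\qquad M_n(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\operatorname{err}(T,P).$$
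Infima over $T$ range over all measurable functions of the sample.

The next result justifies the benchmark (3.1). Up to a factor $\sqrt\gamma$, it is the minimax error of a statistician who knows $B$.

**Theorem 4.2.** *For $\gamma\ge2$, $n\ge1$ and every envelope $B\ge B^0_\gamma$,*
$$\gamma^{-1/2}\{\rho_n(B,\gamma)\wedge1\}\ \lesssim\ M_n(\mathcal P(B,\gamma))\ \lesssim\ \gamma^{1/2}\rho_n(B,\gamma).$$

The price of not knowing the envelope is
$$\Delta_n(\gamma)=\inf_T\ \sup_{B\ge B^0_\gamma}\ \sup_{P\in\mathcal P(B,\gamma)}\frac{\operatorname{err}(T,P)}{\rho_n(B,\gamma)}.$$

**Theorem 4.3.** *Let $\gamma\ge2$, $\Pi=\Pi(\gamma)$ and $n\ge\Pi^3e^{\gamma/2}$. Then*
$$\Pi\ \lesssim\ \Delta_n(\gamma)\ \lesssim\ \Pi+\sqrt{\Pi\log\log n}.$$
*The upper bound is attained by (3.5) with $\alpha=1/4$. Moreover, there are two envelopes $B_1,B_2\ge B^0_\gamma$ such that*
$$\rho_n(B_1,\gamma)\vee\rho_n(B_2,\gamma)\lesssim1/\Pi,\qquad M_n\big(\mathcal P(B_1,\gamma)\cup\mathcal P(B_2,\gamma)\big)\gtrsim1.\tag{4.1}$$
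*The lower bounds remain valid if the margins are known.*

In particular, $\Delta_n(\gamma)\asymp\Pi$ whenever, in addition, $\Pi\ge\log\log n$.

To appreciate (4.1), take $\gamma=\beta\log n$ with $0<\beta<128/91$, so that the condition on $n$ eventually holds. By Theorem 4.2, the parameter can be estimated with error $n^{-9\beta/128+o(1)}$ on each of the two classes. Yet no estimator is uniformly consistent on their union.

An exponential price is also present for fixed $\gamma$ as $n\to\infty$, under the two standard second-order conditions. With $\chi=\chi(\gamma)$, write them as
$$B_\vee(u,v)=K\{\chi\cdot(u\vee v)\}^{1+\xi},\qquad B_\wedge(u,v)=K(u\wedge v)^{1+\xi},\tag{4.2}$$
and put $r_n=(Kn^{-\xi})^{1/(1+2\xi)}$. The constants are calibrated so that the oracle achieves the order $r_n$ under both. It does so with $a=1$ under $B_\vee$ and with $a=e^{-\gamma/2}$ under $B_\wedge$.

**Theorem 4.4.** *Fix $\gamma\ge2$, $\xi>0$ and $K\ge6e^{\gamma\xi(1+\xi)/2}\chi^{-(1+\xi)}$. Let $\mathcal P_\vee=\mathcal P(B_\vee,\gamma)$ and $\mathcal P_\wedge=\mathcal P(B_\wedge,\gamma)$. For all sufficiently large $n$,*
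$$M_n(\mathcal P_\vee)\vee M_n(\mathcal P_\wedge)\lesssim\gamma^{1/2}r_n,\qquad M_n(\mathcal P_\vee\cup\mathcal P_\wedge)\asymp\Pi(\gamma)^{\frac{1+\xi}{1+2\xi}}\,r_n.$$
*The minimax error over the union is attained, up to an absolute constant, by (3.3) with a deterministic $k$.*

The same clipping level is therefore optimal for this problem for every $\xi$, and no logarithm is lost.

Finally, we exhibit information about the bias that does allow the data to choose the level. Suppose that $C\ge R_\gamma$ on $[0,1]^2$. Every choice of threshold and level then yields a lower confidence bound for $\gamma$, and we may take the largest, in the manner of intersection bounds (Chernozhukov et al., 2013). With $L'=\log[18\{\log_2(2n)\}^2/\alpha]$, let
$$\tilde\gamma=\inf\Big\{g>0:\sqrt{R_g(l,k)}\le\sqrt{N(l,k)}+3\sqrt{L'}\ \text{ for all }k\le l\text{ in }\mathcal G\Big\}.$$

**Proposition 4.5.** *If $\gamma\ge1$, $C\ge R_\gamma$ on $[0,1]^2$ and the pair obeys $B$, then with probability at least $1-\alpha$,*
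$$\tilde\gamma\le\gamma\qquad\text{and}\qquad(\gamma-\tilde\gamma)\wedge1\lesssim\sqrt{\gamma L'}\,\rho_n(B,\gamma).$$

The sign condition holds if the data have the Archimax copula $\Psi\circ s_\gamma(\Psi^{-1}(\cdot),\Psi^{-1}(\cdot))$ of Capéraà et al. (2000). Here $s_\gamma(x,y)=x+y-R_\gamma(x,y)$, and $\Psi$ is a convex generator with finite slope at zero. The choice $\Psi(z)=e^{-z}$ gives the max-stable law. To verify the condition, put $u=1-\Psi(x)$, $v=1-\Psi(y)$ and $z=s_\gamma(x,y)\ge x\vee y$. Since $G(z)=\{1-\Psi(z)\}/z$ is nonincreasing,
$$u+v-C(u,v)=G(z)s_\gamma(x,y)\le s_\gamma\big(G(x)x,G(y)y\big)=u+v-R_\gamma(u,v).$$

## 5 Concluding remarks

The question of Hu and Segers (2026) has a two-part answer. Without further information on the bias, no data-driven rule can follow the oracle to within a factor polynomial in $\gamma$ and $\log\log n$. The unavoidable factor is $\Pi$, and clipping at $a=\chi$ attains it, up to the cost of selecting the threshold. Moments of higher order cannot improve on it.

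For $\gamma=6$, $11$ and $25$, the factor $\Pi$ is about $2.4$, $3.8$ and $12$, against $4.5$, $10$ and $81$ for $a=1$. In the weakly dependent simulation model of Hu and Segers, the coefficients $\chi_{ij}$ lie between $0.10$ and $0.39$ and average $0.24$. This is close to their empirical choice $a=0.25$, although our upper bounds concern the moment of order zero and the agreement is only suggestive.

Some limitations remain. The bounds in Theorem 4.3 do not match when $\Pi$ is much smaller than $\log\log n$. The lower bounds are bivariate, and the exponent is derived for symmetric envelopes. The constant $6$ in (3.4) is conservative and has not been calibrated by simulation. Lastly, a matrix of pairwise estimates need not be conditionally negative definite.

## Appendix A: Lemmas and proofs

We use the coordinates $u=e^{-x}$, $v=e^{-y}$, and put
$$f_\gamma(x,y)=\frac1{\sqrt{2\pi\gamma}}\exp\Big\{-\frac{x+y}2-\frac\gamma8-\frac{(y-x)^2}{2\gamma}\Big\}=\frac{u\phi(z_+)}{\sqrt\gamma}=\frac{v\phi(z_-)}{\sqrt\gamma}.$$
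The normal hazard rate $h=\phi/\bar\Phi$ is positive and increasing, with $z\le h(z)\le z+1$ for $z\ge0$. We write $c(\gamma)=-\log\chi(\gamma)$. Throughout, $\psi$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Two elementary facts will be used repeatedly. First, let $\varphi$ be a positive function with $-(\log\varphi)'\ge\kappa$ on an interval of length at most one, where $0<\kappa\le1$. Since $|e^{z/2}-1|\ge(|z|\wedge1)/4$, any $g,g'$ in that interval satisfy
$$|g-g'|\le4\kappa^{-1}\big|\sqrt{\varphi(g)/\varphi(g')}-1\big|.\tag{A.1}$$

Second, let $H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. The total variation distance between $P_0^n$ and $P_1^n$ is at most $\sqrt n\,H(P_0,P_1)$ (Tsybakov, 2009, Section 2.4). If the parameters of $P_0$ and $P_1$ differ by $\delta\le1$, it follows that
$$nH^2(P_0,P_1)\le1/9\quad\Longrightarrow\quad\operatorname{err}(T,P_0)\vee\operatorname{err}(T,P_1)\ge\delta/2\ \text{ for all }T.\tag{A.2}$$
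Indeed, otherwise the event $\{|T-\gamma(P_0)|<\delta/2\}$ would have probability at least $3/4$ under $P_0^n$ and at most $1/4$ under $P_1^n$.

### A.1 Lemmas

**Lemma A.1 (derivatives of the tail copula).** *We have $\partial_x\partial_yR_\gamma=f_\gamma$ and $\partial_\gamma R_\gamma=-f_\gamma/2$. For $v\le u$,*
$$\frac{h(z_-)}{4\sqrt\gamma}\le-\partial_\gamma\log R_\gamma(u,v)\le\frac{h(\sqrt\gamma/2)}{2\sqrt\gamma},\tag{A.3}$$
*with equality on the left if $u=v$. For $\gamma\ge2$ and $\delta\in[0,1]$,*
$$f_\gamma\le2R_\gamma,\qquad0\le R_{\gamma-\delta}-R_\gamma\le2\delta R_\gamma,\qquad c(\gamma)\le\gamma/2.\tag{A.4}$$
*Finally, $R_\gamma(u,v)\ge v/2$ whenever $u\ge ve^{\gamma/2}$.*

*Proof.* Differentiate (2.1), using $u\phi(z_+)=v\phi(z_-)$ and $z_++z_-=\sqrt\gamma$. This gives $\partial_uR_\gamma=\bar\Phi(z_+)$ and the two stated derivatives. Furthermore,
$$R_\gamma=\sqrt\gamma f_\gamma\{1/h(z_+)+1/h(z_-)\},\tag{A.5}$$
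and $z_-\le\sqrt\gamma/2\le z_+$ for $v\le u$. This proves (A.3).

For $\gamma\ge1$ the right-hand side of (A.3) is at most one. The first two parts of (A.4) follow, since $e^\delta-1\le2\delta$. The third follows from $c(1)<1/2$ and $c'(\gamma)=h(\sqrt\gamma/2)/(4\sqrt\gamma)\le1/2$. The last claim holds because $z_-\le0$ there. ∎

**Lemma A.2 (concentration of rank counts).** *Let $L\ge1$, $0<k\le l\le n$ and $\mu=R_\gamma(l,k)$.*

*(i) If the pair obeys $B$, $l\le n/2$ and $b=nB(2l/n,2k/n)$, then with probability at least $1-12e^{-L}$,*
$$\big|\sqrt{N(l,k)}-\sqrt\mu\big|\le3\sqrt L+2b/\sqrt\mu.$$

*(ii) If $C\ge R_\gamma$, then $\sqrt{N(l,k)}\ge\sqrt\mu-3\sqrt L$ with probability at least $1-6e^{-L}$.*

*Proof.* Let $Z$ be binomial with mean $m$. Chernoff's bound and the inequality $z\log(z/m)-z+m\ge(\sqrt z-\sqrt m)^2$ give
$$\mathbb P(\sqrt Z>\sqrt m+\sqrt L)\le e^{-L},\qquad\mathbb P(\sqrt Z<\sqrt m-\sqrt L)\le e^{-L}.\tag{A.6}$$
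Since $N(l,k)$ is the average of two counts, it suffices to prove the bounds for $N'=\#\{t:Q_{ti}\le l,\ Q_{tj}\le k\}$ with half the exceptional probability. Both $N'$ and $\mu$ are at most $k$, so we may assume $k\ge9L$.

Put $\epsilon=\sqrt{L/k}\le1/3$ and $(u^\pm,v^\pm)=(1\pm\epsilon)^2(l/n,k/n)$, and let
$$Z^\pm=\#\{t:U_{ti}\le u^\pm,\ U_{tj}\le v^\pm\}.$$
By (A.6), outside an event of probability $2e^{-L}$, at most $l$ of the $U_{ti}$ lie below $u^-$ and at most $k$ of the $U_{tj}$ lie below $v^-$. Then $N'\ge Z^-$. In case (i), the same argument gives $N'\le Z^+$ outside an event of probability $2e^{-L}$.

In case (i), homogeneity and $(1+\epsilon)^2\le2$ give $|\mathbb EZ^\pm-(1\pm\epsilon)^2\mu|\le b$. Since $\epsilon\sqrt\mu\le\sqrt L$,
$$\big|\sqrt{\mathbb EZ^\pm}-\sqrt\mu\big|\le\sqrt L+\frac{b}{(1-\epsilon)\sqrt\mu}.$$
Applying (A.6) to $Z^\pm$ proves (i). In case (ii), $\sqrt{\mathbb EZ^-}\ge\sqrt\mu-\sqrt L$, and only $Z^-$ is needed. ∎

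**Lemma A.3 (an oracle point on the grid).** *Let $\gamma\ge1$, $L\ge1$ and $\delta=2\rho_{n/L}(B,\gamma)\le1/2$. There are $k\le l\le n/2$ in $\mathcal G$ such that*
$$R_\gamma(l,k)\ge\frac L{8\delta^2},\qquad nB(2l/n,2k/n)\le8\delta R_\gamma(l,k),$$
*and $-\partial_g\log R_g(l,k)\gtrsim\gamma^{-1/2}$ for $(\gamma-1)\vee\frac12\le g\le\gamma$.*

*Proof.* Choose $v\le u\le1$ with $B(u,v)\le\delta R_\gamma(u,v)$ and $nR_\gamma(u,v)\ge L/\delta^2$. In particular, $nv\ge4$. Put $u'=u\wedge ve^{\gamma/2}$. By the last claim of Lemma A.1, $R_\gamma(u',v)\ge R_\gamma(u,v)/2$.

Take the powers of two $l\in(nu'/4,nu'/2]$ and $k\in(nv/4,nv/2]$. Then $R_\gamma(l,k)\ge nR_\gamma(u,v)/8$, and the two displayed inequalities follow. Since $\log(l/k)\le\gamma/2+1$, the value of $z_-$ for $R_g(l,k)$ is at least $-3$ in the stated range of $g$. Now use (A.3). ∎

The lower bounds require copulas that look Hüsler–Reiss with different parameters in different regions. We obtain them by letting the parameter in (2.1) depend on the point. This device is borrowed from implied volatility surfaces, where positivity of the density is a no-arbitrage condition (Gatheral and Jacquier, 2014). For the link between the two settings, see also the preprint *Hüsler–Reiss meet Black–Scholes*.

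Fix $\gamma\ge2$. Call a symmetric function $g:\mathbb R^2\to[\gamma-\delta,\gamma]$ with Lipschitz gradient *$\delta$-admissible* if

- $|g_x|,|g_y|,|g_{xy}|\le\delta$ almost everywhere;
- $g_x\ge0\ge g_y$ on $\{y-x\ge2\gamma\}$;
- $g$ equals a constant $g_\infty$ on some quadrant $[x_0,\infty)^2$.

Write $F_g(u,v)=R_{g(x,y)}(u,v)$ and $\omega=1+(y-x)^2/\gamma^2$.

**Lemma A.4 (copulas with a varying parameter).** *There is an absolute constant $\delta_0\in(0,1]$ such that the following holds for $\delta\le\delta_0$. For each $\delta$-admissible $g$ there is a law $P_g$ with uniform margins that satisfies Assumption 2.1 with parameter $g_\infty$, and whose function $C=C_g$ satisfies*
$$0\le C_g-F_g\le B^0_\gamma\quad\text{on }[0,1]^2.\tag{A.7}$$
*If two $\delta$-admissible functions $g_0,g_1$ agree outside a closed set $E$, then*
$$H^2(P_{g_0},P_{g_1})\lesssim\delta^2\int_E\omega^3f_\gamma\,\mathrm dx\,\mathrm dy.\tag{A.8}$$

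*Proof.* We first compute the density of $F_g$. Put $\theta=(y-x)/g$. The partial derivatives of $\log f_\gamma(x,y)$ with respect to $x$, $y$ and $\gamma$, evaluated at $\gamma=g$, are
$$-\tfrac12+\theta,\qquad-\tfrac12-\theta,\qquad-\tfrac18+\tfrac{\theta^2}2-\tfrac1{2g}.$$
By Lemma A.1 and the chain rule, $\lambda_g:=\partial_x\partial_yF_g=f_gJ_g$ almost everywhere, where
$$J_g=\Big\{1+\tfrac12\big(\tfrac12+\theta\big)g_x\Big\}\Big\{1+\tfrac12\big(\tfrac12-\theta\big)g_y\Big\}+\frac{g_xg_y}{4g}-\frac{g_{xy}}2.$$
Since $g\ge\gamma/2$, we have $|J_g-1|\lesssim\delta\omega$. For small $\delta_0$, this gives $J_g\ge1/2$ on $\{|y-x|\le2\gamma\}$. On $\{y-x\ge2\gamma\}$, both factors in braces are at least one by the sign condition, so again $J_g\ge1/2$. The remaining region follows by symmetry.

We next complete $F_g$ to a copula. As a function of $(x,y)$, it has a locally Lipschitz gradient, so its rectangular increments are integrals of $\lambda_g>0$. Also $R_\gamma\le F_g\le u\wedge v$. Hence $F_g$ is the distribution function of a symmetric measure $\Lambda_g$ on $(0,\infty)^2$ with Lebesgue margins. Put
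$$m_g(u)=u-F_g(u,1)=\Lambda_g\big((0,u]\times(1,\infty)\big),\qquad C_g(u,v)=F_g(u,v)+\frac{m_g(u)m_g(v)}{m_g(1)}.$$
Then $C_g$ is a copula. Since $m_g\le m_\gamma$ and $m_g(1)\ge1-\chi(1)>1/3$, we obtain (A.7). Let $P_g$ be the law of $(1-U_1,1-U_2)$ for $(U_1,U_2)\sim C_g$. As $C_g(qu,qv)=qR_{g_\infty}(u,v)+O(q^2)$, Assumption 2.1 holds with parameter $g_\infty$.

It remains to bound the Hellinger distance. The estimates above give $|\log(\lambda_{g_1}/\lambda_{g_0})|\lesssim\delta\omega$. Since $\gamma-1\le g\le\gamma$, we have $f_g\lesssim f_\gamma$, and so $\lambda_g\lesssim\omega f_\gamma$. The inequality $(\sqrt s-\sqrt{s'})^2\le(s\vee s')\log^2(s/s')$ now shows that $H^2(\Lambda_{g_0},\Lambda_{g_1})$ satisfies the bound in (A.8).

The second term of $C_g$ has root density $\zeta\otimes\zeta/\|\zeta\|$, where $\zeta=(m_g')^{1/2}\in L^2(0,1)$. The map $\zeta\mapsto\zeta\otimes\zeta/\|\zeta\|$ is $3$-Lipschitz in $L^2$. Moreover, $H^2$ is subadditive under sums of measures and does not increase under restriction or marginalization. Therefore $H^2(P_{g_0},P_{g_1})\le10H^2(\Lambda_{g_0},\Lambda_{g_1})$. ∎

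The next lemma contains the main construction. Its two laws look as if the parameter were $\gamma$ in the cone $\{u\wedge v\ge\chi\cdot(u\vee v)\}$, and as if it were $\gamma-\delta$ away from that cone. They differ only on two rectangles of small mass.

**Lemma A.5 (two indistinguishable laws).** *Let $\gamma\ge2$, $\xi\ge0$ and $K>0$, and let $B_\vee$, $B_\wedge$ and $r_n$ be as in (4.2). If $r=\Pi(\gamma)^{(1+\xi)/(1+2\xi)}r_n\le1$, then*
$$M_n\big(\mathcal P(B_\vee+B_\gamma^0,\gamma)\cup\mathcal P(B_\wedge+B_\gamma^0,\gamma)\big)\gtrsim r.$$

*Proof.* Write $\chi,c,p$ for their values at $\gamma$. Define $w=e^{-\tau}=e^2/(npr^2)$, so that
$$K(w/e^2)^\xi=pr.\tag{A.9}$$
Let $\delta=\epsilon r$, where $\epsilon\le1/6$ is a small absolute constant. Introduce the cutoffs
$$\sigma=1-\psi(|y-x|-c),\qquad\eta=1-\{1-\psi(x-\tau+c)\psi(y-\tau)\}\{1-\psi(x-\tau)\psi(y-\tau+c)\},$$
and set
$$g_0=\gamma-\delta(1-\sigma)(1-\eta),\qquad g_1=\gamma-\delta+\delta\sigma(1-\eta).$$

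*Admissibility.* Both functions are smooth and symmetric, take values in $[\gamma-\delta,\gamma]$, and have first and second derivatives of order $\delta$. On $[\tau+1,\infty)^2$ they equal $\gamma$ and $\gamma-\delta$, respectively.

If $y-x\ge2\gamma$, then $y-x\ge c+1$ by (A.4), so $\sigma=0$. In that region either $x\le\tau-c$ or $y\ge\tau+1$. In both cases
$$\eta=1-\{1-\psi(x-\tau+c)\}\{1-\psi(x-\tau)\},$$
which is a nondecreasing function of $x$ alone. Thus $g_0=\gamma-\delta+\delta\eta$ and $g_1=\gamma-\delta$ satisfy the sign condition. Both functions are $A\delta$-admissible for an absolute constant $A$, and Lemma A.4 applies if $\epsilon$ is small.

*The envelopes.* By symmetry, let $v\le u$. If $\eta<1$, then $\chi u>w/e$ or $v>w/e$.

Where $g_0\ne\gamma$, we have $v<\chi u$ and $\eta<1$, so $\chi u>w/e$. There $R_\gamma(u,v)\le R_\gamma(u,\chi u)=p\chi u$. By (A.4) and (A.9),
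$$|F_{g_0}-R_\gamma|\le2\delta p\chi u\le K(\chi u)^{1+\xi}=B_\vee(u,v).$$

Where $g_1\ne\gamma-\delta$, we have $\chi u<ev$ and $\eta<1$, so $v>w/e^2$. There $R_\gamma(u,v)\le R_\gamma(ev/\chi,ev)=epv$, and
$$|F_{g_1}-R_{\gamma-\delta}|\le2e\delta pv\le Kv^{1+\xi}=B_\wedge(u,v).$$
By (A.7), $P_{g_0}$ obeys $B_\vee+B^0_\gamma$ and $P_{g_1}$ obeys $B_\wedge+B^0_\gamma$.

*The distance.* The difference $g_0-g_1=\delta\eta$ vanishes outside the union $E$ of $\{u\le w/\chi,\ v\le w\}$ and its mirror image. Each of these rectangles has $f_\gamma$-mass $pw$, and $\omega\le5$ where $|y-x|\le2\gamma$.

Under $f_\gamma$, the coordinate $y$ has intensity $e^{-y}$, and given $y$ the difference $y-x$ is $N(\gamma/2,\gamma)$. For this normal law, $\mathbb E\,\omega^6\lesssim1$ and $\mathbb P(|y-x|>2\gamma)\le2e^{-9\gamma/8}$. The Cauchy–Schwarz inequality therefore gives
$$\int_E\omega^3f_\gamma\lesssim pw+we^{-9\gamma/16}\lesssim pw,$$
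where we used $p\ge\chi\ge e^{-\gamma/2}$. By (A.8), $nH^2(P_{g_0},P_{g_1})\lesssim n\delta^2pw\lesssim\epsilon^2$. For small $\epsilon$, (A.2) completes the proof. ∎

### A.2 Proofs of the main results

**Proof of Lemma 3.1.** (i) Given $v\le u\le1$, put $q=au\wedge v$. The point $(q/a,q)$ lies below $(u,v)$ in both coordinates. Moreover, $R_\gamma(u,v)\le\chi u\wedge v\le q(a\vee\chi)/a$, while $R_\gamma(q/a,q)=qR_\gamma(1,a)/a$. Hence
$$B(q/a,q)\le B(u,v),\qquad R_\gamma(u,v)\le\frac{a\vee\chi}{R_\gamma(1,a)}\,R_\gamma(q/a,q).\tag{A.10}$$
The fraction is at least one, so (A.10) bounds the supremum from above.

For $B=u\wedge v$, we have $\rho^a_n\ge a/R_\gamma(1,a)$, and $\rho_n\to1$ as $n\to\infty$. For $B=u\vee v$, we have $\rho_n^a\ge1/R_\gamma(1,a)$, and $\rho_n\to1/\chi$. These two examples give equality. The minimum is at $a=\chi$ because $\chi/R_\gamma(1,a)$ is strictly decreasing in $a$, while $a/R_\gamma(1,a)=1/R_\gamma(1/a,1)$ is strictly increasing.

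(ii) Evaluate $z_\pm$ and $f_\gamma$ at $(u,v)=(e^{c(\gamma)},1)$. By Lemma A.1,
$$p'=-\frac{f_\gamma}2+c'e^c\bar\Phi(z_+)=-\frac{f_\gamma}2\left\{1-\frac{h(\sqrt\gamma/2)}{2h(z_+)}\right\}\le-\frac{f_\gamma}4.$$
So $p$ is decreasing, and $-(\log p)'\ge h(z_-)/(8\sqrt\gamma)$ by (A.3). For $\gamma\ge1/2$ we have $c(\gamma)=\gamma/8+\frac12\log\gamma+O(1)$. Thus $h(z_-)/\sqrt\gamma$ and $h(z_+)/\sqrt\gamma$ are positive continuous functions of $\gamma$ with limits $3/8$ and $5/8$ at infinity. This proves the bound on $(\log p)'$.

By (A.5), $p\asymp\gamma^{-1/2}\phi(z_-)$ for $\gamma\ge1$, and
$$\frac{z_-^2}2=\frac{(\gamma/2-c)^2}{2\gamma}=\frac{9\gamma}{128}-\frac3{16}\log\gamma+O(1).$$
This gives the order of $\Pi$. Finally, $\chi\le p\le1$ implies $p(0+)=1$. ∎

**Proof of Theorem 4.1.** The second inequality follows from (A.10) with $a=\chi$. For the first, fix a pair with $\gamma\ge1$, write $p=p(\gamma)$, and put $\delta=2\rho^\chi_{n/L}(B,\gamma)$. We may assume $\delta\le1/2$. There is a $q\in(0,\chi]$ with
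$$B(q/\chi,q)\le\delta pq,\qquad npq\ge L/\delta^2.$$
Put $k_0=L/(2p\delta^2)$, so that $2\le k_0\le nq/2$.

For $k\in\mathcal G$ with $k\le k_0$, apply Lemma A.2(i) with $l=k/\chi\le n/2$ and $\mu=kp$. The scaling property of envelopes gives $b\le2\delta kp$. Hence $2b/\sqrt\mu\le4\delta\sqrt{k_0p}\le3\sqrt L$, and $\gamma\in I_k$ with probability at least $1-12e^{-L}$. By (3.4), these events hold for all such $k$ and all pairs with probability at least $1-\alpha$.

On this event, let $k_*>k_0/2$ be the largest grid point not exceeding $k_0$. Then $\hat k\ge k_*$, so $\hat\gamma$ lies in the closure of $I_{k_*}$. By (3.2) and continuity, with $p(0)=1$,
$$\big|\sqrt{p(\hat\gamma)/p}-1\big|\le12\sqrt{L/(k_*p)}\le24\delta.$$
Since $p(\cdot)$ is monotone, the inequality persists when $\hat\gamma$ is projected onto $[\gamma-\frac12,\gamma+\frac12]$. Now (A.1) and Lemma 3.1(ii) give $|\hat\gamma-\gamma|\wedge1\lesssim\delta$. ∎

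**Proof of Theorem 4.2.** *Upper bound.* Take $L=\log48$ and $\delta=2\rho_{n/L}(B,\gamma)\lesssim\rho_n(B,\gamma)$. We may assume $\delta\le1/2$. With $(l,k)$ from Lemma A.3, let $T$ minimize $|\sqrt{R_g(l,k)}-\sqrt{N(l,k)}|$ over $g\in[\gamma-1,\gamma]$.

For $P\in\mathcal P(B,\gamma)$ we have $\mu=R_{\gamma(P)}(l,k)\ge R_\gamma(l,k)$. By Lemma A.2(i), $|\sqrt{N(l,k)/\mu}-1|\lesssim\delta$ with probability at least $3/4$. On that event $|\sqrt{R_T(l,k)/\mu}-1|\lesssim\delta$, and (A.1) gives $|T-\gamma(P)|\lesssim\sqrt\gamma\,\delta$.

*Lower bound.* Define
$$S(x,y)=(x\vee y)+\frac{(\gamma/2-|y-x|)_+^2}{2\gamma}.$$
On $\{|y-x|\le\gamma/2\}$ this equals $(x+y)/2+\gamma/8+(y-x)^2/(2\gamma)$. So $S$ has a Lipschitz gradient, with $S_x,S_y\in[0,1]$ and $|S_{xy}|\le1/\gamma$. Furthermore,
$$f_\gamma=\frac{e^{-S}}{\sqrt{2\pi\gamma}}\exp\Big\{-\frac{(|y-x|-\gamma/2)_+^2}{2\gamma}\Big\},\qquad R_\gamma\ge\frac{e^{-S}}{6\sqrt\gamma}.\tag{A.11}$$
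The inequality follows from $R_\gamma\ge f_\gamma/2$ if $|y-x|\le\gamma/2$, and from $R_\gamma\ge(u\wedge v)/2$ otherwise.

Put $\rho=\rho_n(B,\gamma)\wedge1$, $e^{-\tau}=6\sqrt\gamma/(n\rho^2)$ and $\delta=\epsilon\rho/\sqrt\gamma$, with a small absolute constant $\epsilon\le1/2$. Take
$$g_0=\gamma,\qquad g_1=\gamma-\delta\psi(S-\tau+1).$$
Since $S=y$ on $\{y-x\ge2\gamma\}$, both functions are $A\delta$-admissible. The laws of Lemma A.4 have parameters $\gamma$ and $\gamma-\delta$, and $P_{g_0}$ obeys $B$ by (A.7).

At points of the unit square where $g_1\ne\gamma-\delta$, we have $S<\tau$, so $nR_\gamma>\rho^{-2}$ by (A.11). Definition (3.1) then forces $B\ge\rho R_\gamma\ge2\delta R_\gamma$. By (A.4), $-B\le F_{g_1}-R_{\gamma-\delta}\le0$ on the whole unit square. Adding (A.7) shows that $P_{g_1}$ obeys $B$.

Finally, integrate the expression for $f_\gamma$ in (A.11), first with $y-x$ fixed. This gives
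$$\int_{\{S\ge\tau-1\}}\omega^3f_\gamma=\frac{e^{1-\tau}}{\sqrt{2\pi\gamma}}\int_{\mathbb R}\Big(1+\frac{z^2}{\gamma^2}\Big)^3e^{-(|z|-\gamma/2)_+^2/(2\gamma)}\,\mathrm dz\lesssim\sqrt\gamma\,e^{-\tau}.$$
By (A.8), $nH^2(P_{g_0},P_{g_1})\lesssim\epsilon^2$, and (A.2) applies. ∎

**Proof of Theorem 4.3.** For $\gamma'\le\gamma$ we have $\Pi(\gamma')\le\Pi(\gamma)$ and $\rho_n(B,\gamma')\le\rho_n(B,\gamma)$. The upper bound therefore follows from Theorem 4.1 with $d=2$ and $\alpha=1/4$, for which $L\lesssim1+\log\log n$.

The lower bound on $\Delta_n(\gamma)$ follows from (4.1), which we now prove. In (4.2) take $\xi=0$ and $K=p=1/\Pi$, and put
$$B_1=B_\vee+B^0_\gamma,\qquad B_2=B_\wedge+B^0_\gamma.$$
Lemma A.5 applies with $r=1$ and gives the second part of (4.1). Both laws in its proof have uniform margins.

For the first part, let $q=1/(np^2)$. The condition on $n$ says that $q\le pe^{-\gamma/2}$. By (A.4), the points
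$$(q/\chi,\ q/\chi)\qquad\text{and}\qquad(qe^{\gamma/2},\ q)\tag{A.12}$$
lie in the unit square. At both points $R_\gamma\ge q/2$, so $(nR_\gamma)^{-1/2}\lesssim p$. We have $B_\vee=pq$ at the first point and $B_\wedge=pq$ at the second. By (2.2) and $\chi^{-2}\lesssim e^{\gamma/2}$, at both points $B_\gamma^0\lesssim q^2e^{\gamma/2}\le pq$. Hence $\rho_n(B_1,\gamma)\vee\rho_n(B_2,\gamma)\lesssim p$. ∎

**Proof of Theorem 4.4.** First take $q=1/(nr_n^2)$, so that $Kq^\xi=r_n$ and $q\to0$. Evaluating (3.1) at the points (A.12) gives $\rho_n(B_\vee,\gamma)\vee\rho_n(B_\wedge,\gamma)\le2r_n$ for large $n$. By (2.2) and the condition on $K$, we have $B^0_\gamma\le(B_\vee\wedge B_\wedge)/2$. Theorem 4.2 yields the bounds for the separate classes. Lemma A.5, applied with $K/2$ in place of $K$, yields the lower bound for the union.

For the upper bound on the union, put
$$r=\Pi^{(1+\xi)/(1+2\xi)}r_n,\qquad q=1/(npr^2),\qquad k=nq/2,$$
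so that $Kq^\xi=pr$. For large $n$ we have $q\le\chi$ and $k\ge1$. Let $P\in\mathcal P_\vee\cup\mathcal P_\wedge$ have parameter $\gamma'$. Then $\chi(\gamma')\ge\chi$ and $p(\gamma')\ge p$.

Apply Lemma A.2(i) with $l=k/\chi(\gamma')$ and $L=\log48$. For either envelope,
$$b\le nKq^{1+\xi}=2kpr,\qquad\mu=kp(\gamma')\ge kp=1/(2r^2).$$
Hence $|D_k(\gamma')|\lesssim r\sqrt{p(\gamma')}$ with probability at least $3/4$.

For $g$ strictly between $\gamma'$ and $\hat\gamma(k)$, the value $D_k(g)$ lies between $0$ and $D_k(\gamma')$. So (3.2) and continuity give
$$\big|\sqrt{p(\hat\gamma(k))}-\sqrt{p(\gamma')}\big|\le|D_k(\gamma')|.$$
As at the end of the proof of Theorem 4.1, we conclude that $|\hat\gamma(k)-\gamma'|\wedge1\lesssim r$. ∎

**Proof of Proposition 4.5.** By Lemma A.2(ii), $\gamma$ belongs to the set defining $\tilde\gamma$, except with probability at most $6|\mathcal G|^2e^{-L'}$. In that case $\tilde\gamma\le\gamma$.

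Put $\delta=2\rho_{n/L'}(B,\gamma)\le2\sqrt{L'}\rho_n(B,\gamma)$. We may assume $\delta\le1/2$. Take $(l,k)$ from Lemma A.3 and let $\mu=R_\gamma(l,k)$. By Lemma A.2(i), except with probability at most $12e^{-L'}$, every $g\in(\tilde\gamma,\gamma]$ satisfies
$$1\le\sqrt{R_g(l,k)/\mu}\le1+6\sqrt{L'/\mu}+2b/\mu\le1+33\delta.$$
Applying (A.1) on $[\gamma-\frac12,\gamma]$ gives $(\gamma-\tilde\gamma)\wedge1\lesssim\sqrt\gamma\,\delta$. The two exceptional probabilities sum to at most $\alpha$. ∎
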